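# The Computational Value of Expert Labels in Mutual Consistency Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Label Noise Detection method (LND) of Bhadra and Hein minimizes a Parzen window loss. It flips a prescribed number of labels in each class and keeps the labels given by experts fixed. We ask how much the expert labels help in solving this NP-hard problem. Suppose that the experts label a random fraction $p$ of an arbitrary data set. We show that the minimum loss can then be approximated within a factor $O(1/p)$ in polynomial time, with both flip counts met exactly. This holds for every non-negative kernel, even if all labels are chosen adversarially after the sample is known. Under the Small-Set Expansion Hypothesis no factor below $1/p$ is possible, even for Gaussian kernels. When every point has many effective neighbors, the threshold is exactly $1/p$.

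*Keywords:* Label Correction, Expert Labels, Minimum Bisection, Important Cuts, Small-Set Expansion

## 1. Introduction

A training set often combines many unreliable labels with a few that have been checked by an expert. Bhadra and Hein [1] repair such data by flipping a given number of labels in each class, so that the result agrees as well as possible with its own Parzen window classifier. Expert labels are never flipped. In most of their experiments these make up 10% of the data.

The resulting problem, LND, is NP-hard. The algorithm of [1] has a guarantee in terms of eigenvalues, and its authors remark that expert labels tend to improve this guarantee. This suggests a question. *If experts label a random fraction $p$ of an arbitrary data set, how well can LND be solved in polynomial time?*

It is not clear that the experts should help at all. The other $(1-p)n$ points still carry a bisection-type problem. For a narrow kernel, many of them have almost no weight to any expert point. Moreover, the optimum is determined after the sample is drawn, so it can steer around the experts.

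We show that the answer is governed by $1/p$.

* If every point has many more than $\log n$ effective neighbors, a linear program followed by a sort approximates the minimum loss within $(1+o(1))/p$ (Theorem 1).
* For arbitrary data and any non-negative kernel, a factor $O(1/p)$ is achievable, independently of the sample size, dimension and bandwidth (Theorem 3). This is our main result.
* Under the Small-Set Expansion Hypothesis no factor below $1/p$ is achievable, even for Gaussian kernels in the first regime (Theorem 4).

The main result rests on a structural fact. With high probability the data can be divided into blocks of $O(p^{-1}\log n)$ points such that the loss of *every* labeling respecting the experts is, up to a factor $O(1/p)$, a sum of separate contributions from the blocks.

## 2. Related Work

The rank-$r$ Spannogram algorithm of [1] takes time $n^{r+O(1)}$. Its error in the objective is additive, of order $n\lambda_{r+1}$, where $\lambda_{r+1}$ is the first discarded eigenvalue. This gives no relative guarantee when the minimum loss is small.

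Without experts, minimizing the loss contains Minimum Bisection. The best published ratio that we know of is Räcke's $O(\log n)$ [2]. Better results are known for dense graphs [3] and, with relaxed balance, for graphs with partly random edges [4]. In our main theorem the graph is arbitrary and the counts are exact. With experts but without flip counts, the problem is a single minimum cut [5].

The closest model is that of partial predictions, studied for Max-Cut by Cohen-Addad et al. [6]. There an optimal solution is fixed first, and a random part of it is revealed as advice. In LND the expert labels are constraints and need not come from any good solution. The optimum depends on the sample, so the analysis must control all labelings at once. Our lower bound comes from this dependence.

Kleinberg [7], Feige and Mahdian [8] and Anand et al. [9] show that random vertex samples hit all large sets that are cut off by few edges or vertices. We need a local, weighted statement of this kind. To prove and apply it we borrow edge strengths [10], the bound on important cuts [11], the small witnesses for important cuts of [9], the exponential decay argument of computational geometry [12], and a reliability estimate of the type in [13]. Inside the blocks we use random contraction as in Feige, Krauthgamer and Nissim [14].

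**Notation.** Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $w_{ij}=w_{ji}\ge0$ for $i\ne j$. An edge is a pair of positive weight, and $d_i=\sum_{j\ne i}w_{ij}$. For $S\subseteq V$, $\partial(S)$ is the weight of the edges with exactly one end in $S$, and $\mathrm{in}(S)$ is the weight of those with both ends in $S$. Indicators are written $[\cdot]$.

## 3. Label Noise Detection with Random Expert Labels

Let $(\mathbf x_i,y_i)_{i=1}^n$ be the data, with $y_i\in\{-1,1\}$, and put $w_{ij}=K_h(\mathbf x_i,\mathbf x_j)$. The standard choice is the Gaussian kernel $\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2h)$. For corrected labels $z\in\{-1,1\}^n$, the loss of [1, Eq. (3)] is

$$\frac1{n^2}\sum_{i,j}K_h(\mathbf x_i,\mathbf x_j)(1-z_iz_j)=\frac4{n^2}\,\mathrm{cut}(z),\qquad \mathrm{cut}(z)=\sum_{i<j}w_{ij}[z_i\ne z_j].$$

Let $R\subseteq V$ be the points labeled by experts. A set disjoint from $R$ is *expert-free*. The feasible set $\mathcal Z$ consists of the labelings that agree with $y$ on $R$ and flip exactly $\delta_+$ positive and $\delta_-$ negative labels. The problem is

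$$\textbf{LND}:\qquad OPT=\min_{z\in\mathcal Z}\mathrm{cut}(z).$$

Its solutions are those of [1, Eq. (6)], with $\eta_i=y_iz_i$. We assume $\mathcal Z\neq\emptyset$, which is trivial to check. An $\alpha$-approximation is a $z\in\mathcal Z$ with $\mathrm{cut}(z)\le\alpha\,OPT$.

The points are fixed first. Then $R$ is a *$p$-sample*: it contains each point independently with probability $p\in(0,1)$. In our upper bounds, $y$ and $\delta_\pm$ may depend on $R$ in any way. Kernel values are treated as exact input numbers.

## 4. Algorithms

We give two algorithms. The first attains the optimal constant when every point has its share of weight to the experts. The second needs no such assumption.

### 4.1. Linear programming and projection

The polytope $\operatorname{conv}\mathcal Z$ is the cube $[-1,1]^n$ with the expert coordinates fixed and one equation for each class. A linear function is maximized over it by sorting within each class, as in [1, Algorithm 2].

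> **Algorithm 1**
> 1. Find $u\in\operatorname{conv}\mathcal Z$ minimizing $\varphi(u)=\frac12\sum_{i<j}w_{ij}|u_i-u_j|$.
> 2. Put $g_i=\sum_{j\ne i}w_{ij}\operatorname{sign}(u_i+u_j)$.
> 3. Return $z\in\mathcal Z$ maximizing $\langle g,z\rangle$.

Call the weights *$\tau$-spread* if $w_{ij}\le\tau d_i$ for all $i\ne j$.

**Theorem 1.** *Let $\hat p\in(0,1]$. If $\sum_{j\in R}w_{ij}\ge\hat p\,d_i$ for all $i\notin R$, then Algorithm 1 returns a $1/\hat p$-approximation. For $\tau$-spread weights and $0<\varepsilon<1$, a $p$-sample satisfies this condition with $\hat p=(1-\varepsilon)p$ with probability at least $1-ne^{-\varepsilon^2p/(2\tau)}$.*

*Proof.* Let $\psi(u)=\sum_{i<j}w_{ij}(1-|u_i+u_j|/2)$. Both $\varphi$ and $\psi$ equal $\mathrm{cut}$ on $\{-1,1\}^n$, so $\varphi(u)\le OPT$. The function $\psi$ is concave with supergradient $-g/2$ at $u$, and $\langle g,z\rangle\ge\langle g,u\rangle$. Hence $\mathrm{cut}(z)\le\psi(u)$.

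An expert-free set $S$ satisfies $2\,\mathrm{in}(S)\le(1-\hat p)\sum_{i\in S}d_i$ and $\partial(S)\ge\hat p\sum_{i\in S}d_i$. The sets $S_\theta=\{i:|u_i|<\theta\}$ are expert-free for $0<\theta<1$. Using $|a+b|+|a-b|=2\max(|a|,|b|)$, we get

$$\psi(u)-\varphi(u)=\int_0^1\mathrm{in}(S_\theta)\,d\theta\le\frac{1-\hat p}{2\hat p}\int_0^1\partial(S_\theta)\,d\theta .$$

The last integral equals $\sum_{i<j}w_{ij}\big||u_i|-|u_j|\big|\le2\varphi(u)$. Thus $\psi(u)\le\varphi(u)/\hat p$.

The second claim follows from the Chernoff bound for the variables $w_{ij}[j\in R]/(\tau d_i)\in[0,1]$ and a union bound over the points with $d_i>0$. □

For fixed $p$ and $\tau=o(1/\log n)$ the ratio is $(1+o(1))/p$. For narrow kernels or nearest neighbor graphs, however, some points typically have negligible weight to the experts, and Theorem 1 says nothing.

### 4.2. Algorithm based on block decomposition

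From now on put

$$k=\lceil100\,p^{-1}\ln n\rceil,\qquad M=1286/p .$$

We make no attempt to optimize constants.

#### 4.2.1. Splitting an expert-free set

For $\lambda>0$, a set $U$ is *$\lambda$-connected* if every division of $U$ into two non-empty parts has weight at least $\lambda$ between the parts. Singletons qualify. The union of two intersecting $\lambda$-connected sets is $\lambda$-connected. So the maximal $\lambda$-connected subsets of any set $S$, called its *$\lambda$-components*, partition $S$.

The *strength* $\kappa_e$ of an edge $e$ is the largest $\lambda$ such that some $\lambda$-connected set contains both its ends [10]. For $\ell\in\mathbb Z$, let $H_\ell$ be the graph on $V$ formed by the edges with $\kappa_e\ge2^\ell$, with the new weights $\tilde w_e=w_e/\kappa_e$. Write $b_\ell(U)$ for the boundary weight of $U$ in $H_\ell$. The following facts are essentially from [10].

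**Lemma 1.**

*(a) In any weighted graph, if $S$ has $m$ $\lambda$-components, the edges between them weigh at most $\lambda m$.*

*(b) The edges inside $U$ of strength less than $\lambda$ weigh at most $\lambda|U|$.*

*(c) For every $U$ and $\ell$, either $b_\ell(U)=0$ or $b_\ell(U)\ge1$.*

*Proof.* (a) Starting from $S$, repeatedly divide a part along a cut of weight less than $\lambda$. No $\lambda$-connected set is ever divided, so the process ends at the components after at most $m$ cuts.

(b) Such edges join different $\lambda$-components of $U$, so (a) applies.

(c) Let $e$ have the largest strength among the edges of $H_\ell$ leaving $U$, and let $W$ be a $\kappa_e$-connected set containing $e$. All edges inside $W$ have strength at least $\kappa_e$ and belong to $H_\ell$. Those leaving $U$ therefore have strength exactly $\kappa_e$, and their original weights sum to at least $\kappa_e$. □

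Call $R$ *good* for $w$ if, for every $\ell$, every expert-free set $U$ that is $\frac14$-connected in $H_\ell$ satisfies

$$|U|\le k\qquad\text{or}\qquad |U|\le\frac{80}{p}\,b_\ell(U).\tag{1}$$

Section 5 shows that a $p$-sample is good with high probability.

**Lemma 2.** *If $R$ is good, every expert-free set $S$ can be partitioned into pieces of size at most $k$ such that the edges between pieces weigh at most $(642/p)\,\partial(S)$.*

*Proof.* Let $\mathcal C_\ell$ be the family of $\frac14$-components of $S$ in $H_\ell$. Since $H_{\ell+1}$ is a subgraph of $H_\ell$ with the same weights, $\mathcal C_{\ell+1}$ refines $\mathcal C_\ell$. For large $\ell$ all components are singletons. Hence the maximal sets among the members of $\bigcup_\ell\mathcal C_\ell$ of size at most $k$ partition $S$. We take these as the pieces.

Let $a_\ell$ be the weight in $H_\ell$ between different members of $\mathcal C_\ell$, and let $m_\ell$ be the number of members with $b_\ell(U)>0$. Apply Lemma 1(a) to the union of these members, and then Lemma 1(c). This gives

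$$4a_\ell\le m_\ell\le\sum_{U\in\mathcal C_\ell}b_\ell(U)=b_\ell(S)+2a_\ell .$$

Therefore

$$a_\ell\le\tfrac12b_\ell(S),\qquad\sum_{U\in\mathcal C_\ell}b_\ell(U)\le2b_\ell(S).\tag{2}$$

Consider the edges between pieces that have strength in $[2^\ell,2^{\ell+1})$. Each of them either joins two members of $\mathcal C_\ell$ or lies inside a member of size greater than $k$. The first kind has original weight at most $2^{\ell+1}a_\ell$. By Lemma 1(b), (1) and (2), the second kind weighs at most $2^{\ell+1}(160/p)\,b_\ell(S)$. The total over all $\ell$ is thus at most $(1+320/p)\sum_\ell2^\ell b_\ell(S)$. Finally,

$$\sum_\ell2^\ell b_\ell(S)=\sum_{e\text{ leaving }S}\frac{w_e}{\kappa_e}\sum_{\ell:\,2^\ell\le\kappa_e}2^\ell\le2\,\partial(S).\qquad\square$$

#### 4.2.2. One partition for all labelings

The pieces in Lemma 2 depend on $S$. We now obtain a single partition that serves all expert-free sets.

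Given a partition $\mathcal P$ of $V$ into blocks, let $q_i$ be the weight from $i$ to other blocks, and put $q(S)=\sum_{i\in S}q_i$. Let $z^0$ minimize $\mathrm{cut}$ among the labelings that agree with $y$ on $R$, ignoring the flip counts. With $\mathrm{cut}_P$ denoting the cut weight inside $P$, define

$$F_P(z)=\mathrm{cut}_P(z)+\sum_{i\in P}q_i[z_i\ne z^0_i],\qquad F(z)=\mathrm{cut}(z^0)+\sum_{P\in\mathcal P}F_P(z).$$

Each $F_P$ depends only on the labels in $P$.

**Theorem 2.** *Let $R$ be good. There is a partition into blocks of size at most $k$, not depending on $y$ or $\delta_\pm$, in which the expert points are singletons and*

$$q(S)\le M\,\partial(S)\quad\text{for every expert-free }S.\tag{3}$$

*For this partition, every labeling $z$ that agrees with $y$ on $R$ satisfies*

$$\mathrm{cut}(z)\le F(z)\le(2M+2)\,\mathrm{cut}(z).$$

*Proof.* Start with singleton blocks. Suppose that $S$ violates (3). Remove its points from their blocks, and add the pieces from Lemma 2 as new blocks. This affects only edges that meet $S$. Before the change, the edges between blocks that meet $S$ weighed at least $q(S)/2>(643/p)\,\partial(S)$. Afterwards they weigh at most $(1+642/p)\,\partial(S)$. So the total weight between blocks strictly decreases, and the process ends with (3).

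For an edge $\{i,j\}$ between blocks we use

$$[z_i\ne z_j]\le[z_i\ne z^0_i]+[z^0_i\ne z^0_j]+[z^0_j\ne z_j].$$

Summing gives $\mathrm{cut}(z)\le F(z)$.

The set $S=\{i:z_i\ne z^0_i\}$ is expert-free, and every edge leaving it is cut by $z$ or by $z^0$. Since $\mathrm{cut}(z^0)\le\mathrm{cut}(z)$, inequality (3) gives

$$\mathrm{cut}(z^0)+\sum_iq_i[z_i\ne z_i^0]\le(2M+1)\,\mathrm{cut}(z).\tag{4}$$

Adding $\sum_P\mathrm{cut}_P(z)\le\mathrm{cut}(z)$ completes the proof. □

#### 4.2.3. Meeting the flip counts

Enumerating the labelings of each block would minimize $F$ over $\mathcal Z$ in time $n^{O(1/p)}$. Random contraction removes $p$ from the exponent.

A *contraction run* on a block starts with singleton clusters. While there are edges between clusters, it picks one with probability proportional to its weight and merges the two clusters. The *type* of a labeling of a block is its pair of flip counts.

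> **Algorithm 2** (integer weights bounded by a polynomial in $n$)
> 1. Build the blocks as in the proof of Theorem 2. Stop early if an update fails to decrease the weight between blocks, which cannot happen for good $R$.
> 2. Compute $z^0$.
> 3. On each non-expert block $P$, perform $n^3$ contraction runs. At every stage, including the initial one, and for every attainable type, minimize $\sum_{i\in P}q_i[z_i\ne z^0_i]$ over the labelings of that type that are constant on the clusters. For each type, store the candidate with the smallest $F_P$.
> 4. Keep the expert labels. Choose one stored labeling per non-expert block so that the types sum to $(\delta_+,\delta_-)$ and $F$ is smallest.

The initial stage provides every possible type, so the output is always feasible.

**Lemma 3.** *Let $R$ be good and $z^*\in\mathcal Z$. With probability at least $1-1/n$, the output $z$ of Algorithm 2 satisfies $\mathrm{cut}(z)\le(2700/p)\,\mathrm{cut}(z^*)$.*

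*Proof.* Put $L=k/\ln n$, so that $100\le L\le102/p$. Fix a block $P$ and let $c=\mathrm{cut}_P(z^*)$. While the weight between clusters exceeds $Lc$, a step picks an edge cut by $z^*$ with probability at most $1/L$. There are fewer than $k$ steps. Hence, with probability at least $(1-1/L)^k\ge e^{-2k/L}=n^{-2}$, a run reaches a stage where $z^*$ is constant on the clusters and the weight between clusters is at most $Lc$.

At that stage, the candidate with the type of $z^*$ has

$$F_P\le L\,\mathrm{cut}_P(z^*)+\sum_{i\in P}q_i[z^*_i\ne z^0_i].$$

The probability that some block has no successful run is at most $ne^{-n}\le1/n$. Otherwise we sum over the blocks and apply (4) to $z^*$:

$$\mathrm{cut}(z)\le F(z)\le(L+2M+1)\,\mathrm{cut}(z^*)\le(2700/p)\,\mathrm{cut}(z^*).\qquad\square$$

**Complexity.** A violation of (3) is found by one minimum cut: scale the edges by $M$, join a source to each non-expert point $i$ with capacity $q_i$, and merge $R$ into the sink. Components, strengths and $z^0$ are also computed by minimum cuts. Each update in Step 1 decreases a polynomially bounded integer. Steps 3 and 4 are knapsack-type dynamic programs with two counters in $\{0,\dots,n\}$. The running time is therefore polynomial, with an exponent independent of $p$.

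## 5. Approximation Guarantees

It remains to prove that a random $R$ is good. We first treat unweighted graphs.

Fix an unweighted graph $\Gamma$ and a vertex $v$, and let $d(U)$ be the number of edges leaving $U$. Call $U$ *free* for $R$ if it contains $v$, induces a connected subgraph and avoids $R$. Call a free set $U$ *important* if every free $U'\supsetneq U$ has $d(U')>d(U)$. The boundaries of these sets are the important $(v,R)$-cuts. We use the known bound [11, Theorem 8.11]:

> For every $R$ and $j$, at most $4^j$ important sets have $d(U)\le j$.

**Lemma 4.** *For a $p$-sample $R$, the probability that some free set has $|U|\ge s$ and $d(U)\le j$ is at most $16^je^{-ps/2}$.*

*Proof.* A maximal set with these properties is important, so it suffices to consider important sets.

Let $U$ be important for $R$, with $d(U)=l\le j$. We first construct, as in [9], a set $D\subseteq R$ with $|D|\le2j$ such that $U$ is important for every $R'$ with $D\subseteq R'\subseteq R$.

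Every $W\supseteq U$ that avoids $R$ has $d(W)\ge l$, and the inequality is strict if $W$ contains a neighbor $u\notin U$ of $U$. This follows by passing to the component of $\Gamma[W]$ containing $v$. So there is a flow along $l$ edge-disjoint paths from $U$ to $R$. Put their endpoints into $D$.

Now consider each of the at most $l$ neighbors $u$. If $u\in R$, put $u$ into $D$. Otherwise the flow is not maximum from $U\cup\{u\}$ to $R$, and we put the endpoint of one augmenting path into $D$. The augmented flow has value $l+1$ and is absorbed in $D$. Thus any set that contains $U$ and one of its neighbors, and avoids $D$, has boundary at least $l+1$. This proves the claim about $D$.

Let $a_p(U)$ be the probability that $U$ is important for a $p$-sample, given that the sample avoids $U$. Keeping each sampled point with probability $\frac12$ gives a $p/2$-sample conditioned to avoid $U$, and retains $D$ with probability at least $4^{-j}$. Hence $a_p(U)\le4^ja_{p/2}(U)$. Summing over the sets with $|U|\ge s$ and $d(U)\le j$,

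$$\sum_U(1-p)^{|U|}a_p(U)\le4^j\Big(\frac{1-p}{1-p/2}\Big)^{s}\sum_U(1-p/2)^{|U|}a_{p/2}(U).$$

The last sum is an expected number of important sets, so it is at most $4^j$. Also $(1-p)/(1-p/2)\le1-p/2\le e^{-p/2}$. □

To pass to weighted graphs, we construct a random unweighted graph in which a given set stays connected and has a small boundary with a probability that is not too small.

**Lemma 5.** *For any fixed weights, a $p$-sample is good with probability at least $1-n^{-21}$.*

*Proof.* Fix $\ell$, a vertex $v$ and a size $s>k$, and put $\beta=ps/80$. Let $\mathcal B$ be the event that some expert-free set $U\ni v$ of size $s$ is $\frac14$-connected in $H_\ell$ and has $b_\ell(U)\le\beta$.

A $2m$-edge-connected multigraph contains $m$ edge-disjoint spanning trees [15]. By Lemma 1(c), this applies to each connected component of $H_\ell$ after replacing $e$ by $\lceil2m\tilde w_e\rceil$ parallel edges. Choose one of the trees uniformly, and let $m\to\infty$ along a subsequence on which the distribution converges. We obtain a random forest $T$ that spans every component and satisfies $\Pr[e\in T]\le2\tilde w_e$.

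Independently, give each edge of $H_\ell$ an exponential clock of rate $\tilde w_e$. Let $\Gamma$ consist of $T$ and the edges whose clocks ring by time $t=8\ln2$. The graph $\Gamma$ is independent of $R$.

Fix an outcome of $R$ in $\mathcal B$ and a corresponding set $U$. We require three events.

1. At most $4\beta$ edges of $T$ leave $U$. By Markov's inequality this has probability at least $\frac12$. Since $U$ lies in one tree of $T$, the forest $T[U]$ then has $c\le4\beta+1$ components.
2. No clock on the boundary of $U$ rings by time $t$. This has probability at least $e^{-t\beta}=2^{-8\beta}$.
3. The clocks inside $U$ connect the $c$ components by time $t$. While $r\ge2$ components remain, the edges between them have total rate at least $r/8$, because $U$ is $\frac14$-connected. So the connection time is stochastically dominated by a sum of independent exponentials of rates $\frac18,\frac28,\dots,\frac{c-1}8$. This sum is distributed as the maximum of $c-1$ independent exponentials of rate $\frac18$. The probability is therefore at least $(1-e^{-t/8})^{c-1}\ge2^{-4\beta}$.

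Given $T$, the last two events are independent. So with probability at least $2^{-1-12\beta}$, the set $U$ is free in $\Gamma$ and has at most $4\beta$ boundary edges. Applying Lemma 4 to each fixed $\Gamma$ gives

$$2^{-1-12\beta}\Pr[\mathcal B]\le16^{4\beta}e^{-ps/2}.$$

Since $28\ln2<20$, we get $\Pr[\mathcal B]\le2e^{-ps/4}\le2n^{-25}$.

There are at most $\binom n2$ distinct graphs $H_\ell$ with an edge, and at most $n$ choices for each of $v$ and $s$. A union bound completes the proof. □

**Theorem 3.** *There is a randomized polynomial-time algorithm with the following property. Fix any non-negative weights and $1/n\le p<1$. With probability at least $1-n^{-2}$, a $p$-sample $R$ is such that, for all $y$ and $\delta_\pm$, the algorithm returns a $z\in\mathcal Z$ satisfying*

$$\mathrm{cut}(z)\le\frac{5400}{p}\,OPT$$

*with probability at least $1-1/n$ over its own coins. For the Gaussian kernel on fixed points, this holds for all bandwidths $h>0$ simultaneously.*

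*Proof.* We may assume that there is an edge. Put $N=2700n^5$. For each edge $f$, run Algorithm 2 with the weights

$$w^f_e=\min\{\lceil n^2w_e/w_f\rceil,\,N\}.$$

Return the output with the smallest original cut. Suppose that $R$ is good for every $w^f$, and let $z^*$ be optimal. If $OPT=0$, then Lemma 3 gives an output of cut zero for any $f$.

Otherwise let $f$ be the heaviest edge cut by $z^*$, and write $\mathrm{cut}^f$ for cuts under $w^f$. Then $\mathrm{cut}^f(z^*)\le n^4/2$. Since $w_f\le OPT$, we also have $\mathrm{cut}^f(z^*)\le2n^2OPT/w_f$. By Lemma 3, with probability at least $1-1/n$ the corresponding output satisfies

$$\mathrm{cut}^f(z)\le(2700/p)\,\mathrm{cut}^f(z^*)<N.$$

So $z$ cuts no truncated edge, and $\mathrm{cut}(z)\le w_fn^{-2}\,\mathrm{cut}^f(z)\le(5400/p)\,OPT$.

It remains to count the weightings $w^f$. For fixed weights there are at most $\binom n2$. For the Gaussian kernel, each ratio $w_e/w_f$ is monotone in $h$. So as $h$ varies, at most $\binom n2^2N\le n^{19}$ weightings occur. They do not depend on $R$, and Lemma 5 with a union bound finishes the proof. □

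Goodness is preserved when points are added to $R$. The theorem therefore survives additional expert labels placed adversarially. It also holds for a uniform sample of exactly $\lceil pn\rceil$ points with failure probability $2n^{-2}$, because a $p$-sample has at most that size with probability at least $\frac12$.

## 6. Lower Bounds

The Small-Set Expansion Hypothesis (SSEH) [16] concerns regular graphs on $m$ vertices, with weights normalized to sum to 1 at each vertex. It states that for every $\zeta>0$ there is $\mu\in(0,1)$ for which the following cases are NP-hard to distinguish.

* **Yes:** some set of $\mu m$ vertices has boundary at most $\zeta\mu m$.
* **No:** every set of $\mu m$ vertices has boundary at least $(1-\zeta)\mu m$.

**Theorem 4.** *Assume SSEH and $\mathrm{NP}\ne\mathrm{RP}$. Fix a rational $p\in(0,1)$ and $\alpha<1/p$. No randomized polynomial-time algorithm finds an $\alpha$-approximation for LND with probability at least $2/3$ over the $p$-sample and its own coins. This holds for Gaussian kernels with $O(n^{-1/2})$-spread weights, and with $y$ and $\delta_\pm$ fixed before the sample is drawn.*

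*Proof.* Choose $\zeta$ so small that $\alpha\,(p(1-p)+\zeta)<1-p-\zeta$. Take an instance with weights $a_{uv}$, and replace each vertex by $m$ copies, so that $n=m^2$. Join distinct copies of $u$ and $v$ with weight $a_{uv}/m$. Then $w_{ij}\le1/m$ and $1-1/m\le d_i\le1$.

Put $y\equiv1$, $\delta_+=\lfloor(1-p)\mu n\rfloor$ and $\delta_-=0$. Feasible solutions correspond to expert-free sets of size $\delta_+$.

*Yes case.* The copies of the given set form a set $S$ with $|S|=\mu n$ and $\partial(S)\le\zeta\mu n$. The weight between $S\cap R$ and $S\setminus R$ has expectation $2p(1-p)\,\mathrm{in}(S)\le p(1-p)\mu n$. Each point changes this weight by at most 1, so it is within $o(n)$ of its mean with probability $1-o(1)$. Likewise $|S\setminus R|=\delta_++o(n)$. Adding or removing $o(n)$ non-expert points makes $S\setminus R$ feasible, and so

$$OPT\le(p(1-p)+\zeta+o(1))\,\mu n.\tag{5}$$

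*No case.* Let $S$ be any set of $(\theta+o(1))\mu n$ points, where $0<\theta\le1$. Pick a random copy of each original vertex, and let $S'$ consist of the vertices whose chosen copy lies in $S$. The expected boundary of $S'$ is at most $\partial(S)/m$. With probability $1-o(1)$ we have $|S'|=(\theta+o(1))\mu m$. Moving one vertex changes a boundary by at most 1, so comparison with a set of size $\mu m$ shows that $S'$ then has boundary at least $(\theta-\zeta-o(1))\mu m$. Hence

$$\partial(S)\ge(\theta-\zeta-o(1))\,\mu n.\tag{6}$$

By (5), and (6) with $\theta=1-p$, an $\alpha$-approximation distinguishes the two cases with one-sided error.

*Gaussian realization.* Put $c_{ij}=\ln(1+n^2w_{ij})$. Use one coordinate for each pair $\{i,j\}$, in which $\mathbf x_i$ and $\mathbf x_j$ equal $\sqrt{c_{ij}}$ and all other points vanish. Add a private coordinate for each point to make all squared norms equal to $\Lambda=\max_i\sum_{j\ne i}c_{ij}$. With $h=1$,

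$$K_h(\mathbf x_i,\mathbf x_j)=e^{-\Lambda+c_{ij}}=n^2e^{-\Lambda}\,(w_{ij}+n^{-2}).$$

Apart from the common factor, every cut changes by at most 1, and the weights are $O(n^{-1/2})$-spread. Rounding the coordinates to $O(\log n)$ bits changes the kernel values by factors $1+o(1)$. □

**Truthful experts.** The order $1/p$ remains necessary when a true labeling is fixed in advance and the flip counts are exactly right. In the construction above, let the true label be $-1$ on an arbitrary set $S_0$ of $\mu n$ points. Let the experts report the truth and all other annotators report $+1$. The negative class of a feasible labeling is then $S_0\cap R$ together with an expert-free set of size $|S_0\setminus R|$. So (6) applies with $\theta=1$, while (5) increases by $(p+o(1))\mu n$. This rules out every factor below $1/(p(2-p))$.

**Optimality of the decomposition.** For fixed $p\le\frac12$, both parameters in Theorem 2 have the best possible order, without any complexity assumption. Take $y\equiv1$, and let $F$ be any sum of functions of disjoint blocks of size at most $k$, with $\mathrm{cut}\le F\le C\,\mathrm{cut}$ on the labelings that respect the experts. Then $F(y)=0$, so $F$ is additive over flips in different blocks.

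On the complete graph, flipping all non-expert points gives $C\ge(n-k)/|R|$. With high probability this is $(1-o(1))/p$ whenever $k=o(n)$. On disjoint cliques of size $\lfloor\ln n/(4p)\rfloor$, some clique is expert-free with high probability. Flipping it costs nothing, while flipping a proper part has positive cost. Hence it must lie in a single block.

## 7. Conclusion

A random fraction $p$ of expert labels makes the LND loss approximable within $O(1/p)$ on every data set, and this order is optimal under SSEH. For spread kernels the threshold is exactly $1/p$, which is 10 at the expert rate used in [1]. These guarantees concern the optimization problem, not the accuracy of the corrected labels, and the constant in Theorem 3 is too large for practical use. Whether $(1+o(1))/p$ is achievable for all kernels remains open.

## References

[1] S. Bhadra, M. Hein, Correction of noisy labels via mutual consistency check, Neurocomputing 160 (2015).

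[2] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in: STOC, 2008.

[3] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, J. Comput. Syst. Sci. 58 (1999).

[4] K. Makarychev, Y. Makarychev, A. Vijayaraghavan, Approximation algorithms for semi-random graph partitioning problems, arXiv:1205.2234.

[5] A. Blum, S. Chawla, Learning from labeled and unlabeled data using graph mincuts, in: ICML, 2001.

[6] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi, Max-Cut with $\epsilon$-accurate predictions, arXiv:2402.18263.

[7] J. Kleinberg, Detecting a network failure, Internet Mathematics 1 (2003).

[8] U. Feige, M. Mahdian, Finding small balanced separators, in: STOC, 2006.

[9] A. Anand, E. Lee, J. Li, T. Saranurak, All-subsets important separators with applications to sample sets, balanced separators and vertex sparsifiers in directed graphs, arXiv:2504.20027.

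[10] A. Benczúr, D. Karger, Randomized approximation schemes for cuts and flows in capacitated graphs, SIAM J. Comput. 44 (2015).

[11] M. Cygan et al., Parameterized Algorithms, Springer, 2015. Important cuts are due to D. Marx (2006), and the bound $4^j$ to J. Chen, Y. Liu and S. Lu (2009).

[12] B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, Combinatorica 10 (1990).

[13] M. V. Lomonosov, V. P. Polesskii, Lower bound of network reliability, Problems of Information Transmission 8 (1972).

[14] U. Feige, R. Krauthgamer, K. Nissim, On cutting a few vertices from a graph, Discrete Appl. Math. 127 (2003).

[15] C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, J. London Math. Soc. 36 (1961). Proved independently by W. T. Tutte in the same volume.

[16] P. Raghavendra, D. Steurer, Graph expansion and the Unique Games Conjecture, in: STOC, 2010.
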